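# Mean Field Errors in Sigmoid Belief Networks: Size-Free Bounds and Doubly Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of the mean field bound of Saul, Jaakkola, and Jordan for sigmoid belief networks, with its variational parameters set optimally. Let $K$ be the sum of the squared weights on links that leave hidden units. On evidence generated by the network, the error averages at most $K/16$ nats, regardless of the size of the network, its depth, or the location of the evidence. The probability that the error exceeds $tK$ decays doubly exponentially in $t$. If the evidence comes from a distribution at Kullback-Leibler divergence $D$ from the network, the average error is $O(K\ln(2+D/K))$, and this order is optimal for $K\ge 9$. Consequently, the regularizer implicit in mean field learning is at most a weight decay penalty plus an arbitrarily small fraction of $D$.

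## 1. Introduction

Saul, Jaakkola, and Jordan (1996) derived a tractable lower bound on the log-likelihood of evidence in sigmoid belief networks (Neal, 1992). Their bound involves two approximations: a factorized distribution over the hidden units, and an inequality of Seung (1995) for the terms that normalize each conditional distribution. They measured the combined error on small random networks. They also observed that it acts as a regularizer when the bound is used for learning.

How strong is this regularizer? During learning, the evidence is not arbitrary: it is data that the network has been adjusted to explain. We therefore ask how large the error can be *on evidence that the network itself finds plausible*, and how fast it can grow as the evidence becomes less plausible.

Earlier guarantees do not settle this question. For directed graphs, Jaakkola and Jordan (1996) gave a complementary upper bound in two-layer networks, and Kearns and Saul (1998) obtained convergence rates for related bounds when the weights shrink with the number of parents. For undirected graphs, there is a general theory (Basak & Mukherjee, 2017; Jain, Koehler, & Mossel, 2018; Jain, Koehler, & Risteski, 2019; Eldan, 2020). If there are $N$ units and the squared weights sum to $K$, Augeri (2021) bounds the error by $O(\sqrt{NK})$. Her theorem also applies to the energy of a sigmoid belief network, where it leads to $O(\sqrt{NK}+K)$. Lacker, Mukherjee, and Yeung (2024) obtain the order $K$ for continuous models, assuming strong log-concavity.

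In general Boltzmann machines, the dependence on $N$ cannot be removed. The critical Curie-Weiss model has bounded $K$ and an error of order $\ln N$, even without evidence. One might expect the same of belief networks, since small $K$ does not imply weak coupling. Two layers of $n$ units, joined by weights $c/n$, contribute only $c^2$ to $K$, and for $c>4$ a stack of such layers can amplify fluctuations geometrically.

We show that directed networks nevertheless obey a bound in which $N$ does not appear. They can be made critical, but only by improbable evidence. The reason is that the forward pass through an acyclic graph has a triangular Jacobian, which limits the volume of states that a small perturbation can reach. We also construct networks that attain the leading constant in the dependence on the evidence.

The paper proceeds as follows. Section 2 reviews the networks and the mean field bound. Section 3 derives our main results on its error. Section 4 applies them to learning and considers how good variational parameters can be found. Section 5 discusses limitations. An auxiliary inequality and the worst-case examples are given in the appendices.

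## 2. Sigmoid Belief Networks

A sigmoid belief network on $S\in\{0,1\}^N$ is specified by a strictly lower triangular weight matrix $J$ and biases $h$. Write $z(x)=Jx+h$ and $s(z)=\ln(1+e^z)$, and let $\sigma=s'$ be the sigmoid function. Given its predecessors $S_{<i}$, unit $i$ is active with probability $\sigma(z_i(S))$. Thus $\ln P(S)=f(S)$, where

$$f(x)=\sum_i\big[x_iz_i(x)-s(z_i(x))\big]. \tag{1}$$

The units are divided arbitrarily into hidden units $H$ and visible units $V$. We measure the weights by

$$K=\sum_{j\text{ hidden}}c_j,\qquad c_j=\sum_iJ_{ij}^2 , \tag{2}$$

and assume $K>0$. No restriction is placed on the biases or on the weights that leave visible units.

Let $\mu\in[0,1]^N$ agree with $V$ on the visible units. Let $Q_\mu$ be the factorized distribution with these means, $\eta(\mu)$ its entropy, and $\langle\cdot\rangle$ an average over it. The bound of Saul et al (1996) is

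$$\mathcal L_V(\mu,\xi)=\sum_i(\mu_i-\xi_i)z_i(\mu)-\sum_i\ln\big\langle e^{-\xi_iz_i}+e^{(1-\xi_i)z_i}\big\rangle+\eta(\mu), \tag{3}$$

with $\xi\in[0,1]^N$. They show that

$$\mathcal L_V(\mu,\xi)\le\langle f\rangle+\eta(\mu)\le\ln P(V). \tag{4}$$

Our subject is the error that remains after optimization,

$$\Gamma(V)=\ln P(V)-\max_{\mu,\xi}\mathcal L_V(\mu,\xi). \tag{5}$$

It helps to separate each input into its mean and its fluctuation. With $\psi_i(t)=\ln\langle e^{t(z_i-z_i(\mu))}\rangle$, eq. (3) becomes

$$\mathcal L_V(\mu,\xi)=\sum_i\mu_iz_i(\mu)-\sum_i\ln\big[e^{\psi_i(-\xi_i)}+e^{z_i(\mu)+\psi_i(1-\xi_i)}\big]+\eta(\mu). \tag{6}$$

By Jensen's inequality and Hoeffding's lemma, $0\le\psi_i(t)\le\frac{t^2}{8}\sum_jJ_{ij}^2$, where the sum need only include units with $0<\mu_j<1$. Setting $\Phi=f+\eta$, we obtain

$$\mathcal L_V(\mu,\xi)\le\Phi(\mu),\qquad \mathcal L_V(\mu,\tfrac12)\ge\Phi(\mu)-\frac1{32}\sum_{j:\,0<\mu_j<1}c_j . \tag{7}$$

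Below, $\mathrm{Ent}$ denotes Shannon entropy and $\mathrm{kl}(\cdot\|\cdot)$ the divergence between two Bernoulli distributions. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. If $V$ has any distribution and the hidden units are drawn from $P(H|V)$, then

$$E\ln P(V)=Ef(S)+\mathrm{Ent}(S|V). \tag{8}$$

## 3. Error of the Mean Field Bound

We begin with evidence generated by the network. Here a short argument suffices.

**Theorem 1.** *In every sigmoid belief network, if $V$ is drawn from $P$, then*

$$E\,\Gamma(V)\le\sum_{j\text{ hidden}}\min\Big\{\frac{c_j}{16},\ \mathrm{Ent}(S_j|S_{<j},V)\Big\}\le\frac K{16}. \tag{9}$$

*Proof.* Fix a set $T$ of hidden units and draw $S$ from $P$. Put $\mu_j=\sigma(z_j(S))$ for $j\in T$ and $\mu_j=S_j$ otherwise. These random means agree with $V$, so they are admissible in eq. (5).

Let $\Delta=J(S-\mu)$. The variables $S_j-\mu_j$ are martingale differences, so $E|\Delta|^2\le\frac14\sum_{j\in T}c_j$. Both $z_i=z_i(S)$ and $z_i(\mu)=z_i-\Delta_i$ are functions of $S_{<i}$. When averaging eq. (1), we may therefore replace the factors $S_i$ and $\mu_i$ by $\sigma(z_i)$. Since $s''\le\frac14$,

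$$Ef(S)-Ef(\mu)=\sum_iE\big[\sigma(z_i)\Delta_i-s(z_i)+s(z_i-\Delta_i)\big]\le\frac{E|\Delta|^2}{8}\le\frac1{32}\sum_{j\in T}c_j .$$

For the entropy, we have

$$E\eta(\mu)=\sum_{j\in T}\mathrm{Ent}(S_j|S_{<j})\ge\sum_{j\in T}\mathrm{Ent}(S_j|S_{<j},V).$$

By the chain rule, $\mathrm{Ent}(S|V)$ is the last sum extended to all hidden units. Eqs. (7) and (8) now bound $E\Gamma$ by $c_j/16$ for each unit in $T$, plus the conditional entropy of each remaining hidden unit. Choosing the best $T$ gives eq. (9). ∎

Thus a hidden unit is costly only if it is both influential and uncertain.

The proof used the fact that $S$ follows the network's own conditional distributions. Suppose instead that $V$ is drawn from an arbitrary distribution $p$, with *misfit*

$$D=\sum_Vp(V)\ln\frac{p(V)}{P(V)} .$$

Let $W$ be the block of $J$ that links hidden units to hidden units, and let $A=W+W^{\mathsf T}$. This matrix has zero diagonal, and $\|A\|_F^2\le2K$.

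**Theorem 2.** *For each $a\in[1,4)$ there is a constant $C_a$, depending only on $a$, with the following property. For every network and every $p$, if $k$ eigenvalues of $A$ exceed $a$, then*

$$E_p\Gamma(V)\ \le\ C_aK+\frac k2\ln\Big(1+\frac{4D}k\Big)\ \le\ C_aK+\frac K{a^2}\ln\Big(1+\frac{2a^2D}K\Big). \tag{10}$$

The term involving $k$ is zero when $k=0$. The second inequality holds because this term increases with $k$ and $k\le2K/a^2$.

We prove the first inequality in two steps. The first step conditions on a noisy observation of the strongly coupled directions. This device is due to Eldan (2020), and we use it in the form given by El Alaoui and Montanari (2022). The second step bounds the information in that observation without reference to $N$, and is specific to directed graphs.

Write the part of the spectral decomposition of $A$ with eigenvalues above $a$ as $B^{\mathsf T}B$, where $B$ has $k$ rows. Then

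$$A-B^{\mathsf T}B\preceq aI,\qquad \operatorname{tr}B^{\mathsf T}B\le2K,\qquad\|B^{\mathsf T}B\|_F^2\le2K. \tag{11}$$

Draw $S$ from $\nu(S)=p(V)P(H|V)$, noting that $\mathrm{KL}(\nu\|P)=D$. Let

$$Y=BH+g,$$

where $g$ is an independent standard Gaussian vector in $\mathbb R^k$. (If $k=0$, nothing is observed.) Let $\rho$ be the conditional distribution of $S$ given $(V,Y)$. Write $m$ for its mean and $\chi=H-m_H$ for the fluctuation of the hidden units.

The terms $-s(z_i)$ in eq. (1) are concave, so

$$f(S)\le f(m)+\nabla f(m)\cdot(S-m)+\tfrac12\chi^{\mathsf T}A\chi .$$

The linear term averages to zero. Moreover, $E|B\chi|^2\le E|BH-Y|^2=k$, because the conditional mean is the best estimate of $BH$. The entropy in eq. (8) may be written

$$\mathrm{Ent}(S|V)=I(S;Y|V)+E\eta(m)-E\,\mathrm{KL}(\rho\|Q_m).$$

Finally, the Gibbs variational principle gives

$$E_\rho\big[\tfrac12\chi^{\mathsf T}(A-B^{\mathsf T}B)\chi\big]-\mathrm{KL}(\rho\|Q_m)\le\ln\big\langle e^{\frac12\chi^{\mathsf T}(A-B^{\mathsf T}B)\chi}\big\rangle_{Q_m}\le C_a'K. \tag{12}$$

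The last inequality concerns independent variables only and is proved in appendix A. Collecting terms,

$$E\ln P(V)\le E\Phi(m)+I(S;Y|V)+\frac k2+C_a'K. \tag{13}$$

When no link joins two hidden units, $A=0$, and this argument together with eq. (7) gives $\Gamma(V)\le K/32$ for every $V$.

It remains to bound $I(S;Y|V)$. The usual estimate, through the covariance of $Y$, is inadequate because the network may amplify fluctuations. Instead we describe $Y$ by a small perturbation of the biases that would produce it.

Clamp the visible units to $V$. For $u\in\mathbb R^k$, let $x(u)$ be the hidden activities obtained from a deterministic forward pass with the biases shifted by $B^{\mathsf T}u$:

$$x=\sigma\big(Wx+h^V+B^{\mathsf T}u\big).$$

Here $h^V$ contains the hidden biases and the inputs from visible parents. Define

$$G_V(u)=u+Bx(u). \tag{14}$$

This smooth map differs from the identity by a bounded amount, so it is onto by Brouwer's theorem. Let $r_V(y)$ be the smallest norm of a solution of $G_V(u)=y$. The next lemma says that $G_V$ cannot expand volume by much, and that $Y$ usually has a short preimage.

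**Lemma.** *For all $u$ and $V$, $|\det G_V'(u)|\le e^K$. Moreover, $E\,r_V(Y)^2\le k+K+4D$.*

*Proof.* Let $\Lambda$ be the diagonal matrix with entries $x_j(1-x_j)\le\frac14$. Differentiating the forward pass gives $G_V'=I+B(I-\Lambda W)^{-1}\Lambda B^{\mathsf T}$. Since the graph is acyclic, $\det(I-\Lambda W)=1$. Sylvester's determinant identity then yields

$$\det G_V'=\det(I+X),\qquad X=\Lambda(B^{\mathsf T}B-W).$$

For any real square matrix,

$$\det(I+X)^2=\det(I+X+X^{\mathsf T}+X^{\mathsf T}X)\le\exp\big(2\operatorname{tr}X+\|X\|_F^2\big).$$

By eq. (11), $\operatorname{tr}X\le K/2$ and $\|X\|_F^2\le(\sqrt2+1)^2K/16\le K$. This proves the first claim.

For each hidden unit, put $q_j=\nu(S_j=1|S_{<j})$ and $\pi_j=\sigma(z_j(S))$. Let $R=\sum_j\mathrm{kl}(q_j\|\pi_j)$. The chain rule gives $ER\le D$. The entries of $M=H-q$ are martingale differences with variance at most $\frac14$, so

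$$E|BM|^2\le K/2,\qquad E|WM|^2\le K/4. \tag{15}$$

Take any $u$ with $G_V(u)=Y$, and set $x=x(u)$ and $d=q-x$. Then

$$u=Bd+(BM+g),\qquad\sigma^{-1}(\pi)-\sigma^{-1}(x)=Wd+WM-B^{\mathsf T}u. \tag{16}$$

We use the identity

$$(q_j-x_j)\big[\sigma^{-1}(\pi_j)-\sigma^{-1}(x_j)\big]=\mathrm{kl}(q_j\|x_j)+\mathrm{kl}(x_j\|\pi_j)-\mathrm{kl}(q_j\|\pi_j).$$

Sum over $j$, write $-R=R-2R$, and apply Pinsker's inequality to the three positive sums:

$$d\cdot(Wd+WM-B^{\mathsf T}u)\ \ge\ 2|d|^2+2|x-\pi|^2+2|q-\pi|^2-2R\ \ge\ 3|d|^2-2R .$$

On the other hand, $d\cdot Wd=\frac12d^{\mathsf T}Ad\le2|d|^2+\frac12|Bd|^2$ by eq. (11). Hence

$$u\cdot Bd-\tfrac12|Bd|^2\le2R+d\cdot WM-|d|^2\le2R+\tfrac14|WM|^2 .$$

By eq. (16), the left side equals $\frac12|u|^2-\frac12|BM+g|^2$. Therefore

$$|u|^2\le|BM+g|^2+4R+\tfrac12|WM|^2 ,$$

and the second claim follows from eq. (15). ∎

We can now finish the proof of Theorem 2. Put $\tau=1+(K+4D)/k$. Let $\lambda_V$ be the distribution of $G_V(u)$ when $u$ is Gaussian with mean zero and covariance $\tau I$. By the area formula and the first part of the lemma, every Borel set $U$ satisfies

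$$\lambda_V(U)\ge e^{-K}(2\pi\tau)^{-k/2}\int_Ue^{-r_V(y)^2/2\tau}\,dy .$$

Given $S$, the observation $Y$ has distribution $\mathcal N(BH,I)$, whose differential entropy is $\frac k2\ln2\pi e$. The second part of the lemma therefore gives

$$E\,\mathrm{KL}\big(\mathcal N(BH,I)\,\|\,\lambda_V\big)\le K+\frac k2\ln\tau\le\frac{3K}2+\frac k2\ln\Big(1+\frac{4D}k\Big). \tag{17}$$

The left side equals $I(S;Y|V)+E\,\mathrm{KL}(\mathrm{law}(Y|V)\,\|\,\lambda_V)$, so it is at least $I(S;Y|V)$. Combining eqs. (7), (13), and (17), and using $k\le2K$, proves Theorem 2. ∎

The freedom to choose $p$ has two useful consequences. First, taking $p$ to be concentrated on one pattern shows that eq. (10) holds for each individual $V$, with $D=-\ln P(V)$. The relative error $\Gamma(V)/D$, which is the quantity measured by Saul et al (1996), is thus $O\big((K/D)\ln(2+D/K)\big)$.

Second, let $p$ be the network's own distribution conditioned on the event $\Gamma(V)\ge(C_a+t)K$. Then $D$ is minus the log-probability of this event. Rearranging eq. (10) gives, for all $t\ge0$ and $1\le a<4$,

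$$P\big[\Gamma(V)\ge(C_a+t)K\big]\le\exp\Big[-\frac K{2a^2}\big(e^{a^2t}-1\big)\Big]. \tag{18}$$

Large errors are therefore doubly exponentially rare, uniformly in the size and topology of the network.

How close are these bounds to the truth? Let $\Gamma^*(K,D)$ be the supremum of $E_p\Gamma$ over all networks and data distributions for which the sum in eq. (2) is at most $K$ and the misfit is at most $D$.

**Theorem 3.**

*(i) For every $K>0$, $\ \frac K{32}-\frac12\ln\big(1+\frac K{16}\big)\le\Gamma^*(K,0)\le\frac K{16}$.*

*(ii) For $K\ge9$ and $D\ge0$, $\Gamma^*(K,D)$ is within absolute constant factors of $K\ln(2+D/K)$.*

*(iii) For $K<8$, $\Gamma^*(K,D)$ is bounded in $D$. For every fixed $K$ that is not a multiple of $8$,*

$$\lim_{D\to\infty}\frac{\Gamma^*(K,D)}{\ln D}=\frac12\Big\lfloor\frac K8\Big\rfloor. \tag{19}$$

*(iv) For $a>4$, eq. (18) is false for every choice of $C_a$.*

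The proof is in appendix B. The steps in eq. (19) have a physical meaning. A squared weight just above $8$ allows the evidence to tune one collective mode of the hidden units to a critical point, and each such mode costs the approximation about $\frac12\ln D$.

## 4. Learning

Let $p$ be the distribution of the training data. Mean field learning maximizes

$$E_p\max_{\mu,\xi}\mathcal L_V=-\mathrm{Ent}(p)-D-E_p\Gamma ,$$

whereas maximum likelihood minimizes $D$ alone. The regularizer is thus $E_p\Gamma$.

Take $a=2$ in eq. (10), and use $\ln(1+y)\le\beta y-\ln\beta$ with $\beta=\varepsilon/2$. For every $0<\varepsilon\le1$,

$$E_p\Gamma\le\varepsilon D+\Big(C_2+\frac14\ln\frac2\varepsilon\Big)K. \tag{20}$$

The last term is a weight decay penalty on the links leaving hidden units. Suppose that a network with misfit $\hat D$ maximizes the mean field objective over some family. Then every member of that family, with its own values of $D$ and $K$, satisfies

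$$\hat D\le(1+\varepsilon)D+\Big(C_2+\frac14\ln\frac2\varepsilon\Big)K. \tag{21}$$

So far the variational parameters have been optimized globally. In practice one solves the mean field equations, $\partial\mathcal L_V/\partial\mu_j=0$ for hidden $j$, and these may have many solutions. Under the following conditions, it matters little which solution is found.

**Theorem 4.** *Suppose that $A\preceq4I$ and that $|J_{ij}|\le1$ whenever $j$ is hidden. For every $V$ and every $\xi\in[0,1]^N$, each solution $\mu$ of the mean field equations satisfies $\ln P(V)-\mathcal L_V(\mu,\xi)\le\Gamma(V)+K$.*

*Proof.* In eq. (6), freeze the numbers $\psi_i(-\xi_i)$ and $\psi_i(1-\xi_i)$ at their values at the solution. Call the resulting function of the hidden means $\tilde{\mathcal L}$. It is concave, since its Hessian is at most $A-4I$. It equals $\mathcal L_V$ at the solution, and it is everywhere at least $\Phi-K/8$.

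With $y=tJ_{ij}$, we have

$$\frac{\partial\psi_i(t)}{\partial\mu_j}=\frac{e^y-1}{1+\mu_j(e^y-1)}-y .$$

This lies between $1-e^{-y}-y$ and $e^y-1-y$, so its magnitude is at most $\frac34J_{ij}^2$ for $|t|\le1$. The derivatives of $\tilde{\mathcal L}$ and $\mathcal L_V$ at the solution differ by a sum over $i$ of convex combinations of such terms. Hence $\sum_j|\partial_j\tilde{\mathcal L}(\mu)|\le\frac34K$. By concavity and eq. (7),

$$\max\mathcal L_V\le\max\Phi\le\max\tilde{\mathcal L}+\tfrac18K\le\mathcal L_V(\mu,\xi)+\tfrac78K .\qquad∎$$

For general networks, the proof of Theorem 2 suggests a randomized procedure. Take $a=2$, and suppose that $D$ is known; an upper bound may be used in its place throughout. One *trial* draws $y$ from $\lambda_V$, which takes a single forward pass. It then finds the means $\mu(y)$ that maximize

$$\Phi(\mu)-\tfrac12|B\mu_H-y|^2,$$

and returns $\mathcal L_V(\mu(y),\frac12)$. This maximization is strongly concave, by eq. (11).

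**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $b=CK\ln(2+D/K)/\delta$. For all $V$ outside a set of $p$-probability at most $\delta$, a trial returns a bound within $b$ of $\ln P(V)$ with probability at least $e^{-b}/4$.*

*Proof.* Let $\mathrm{err}(V,y)=\ln P(V)-\mathcal L_V(\mu(y),\frac12)$, which is nonnegative. Comparing $\mu(Y)$ with the conditional mean $m$ gives

$$\mathrm{err}(V,Y)\le\ln P(V)-\Phi(m)+\tfrac12|Bm_H-Y|^2+K/32 .$$

Since $Y-Bm_H=E[g|V,Y]$, we have $E|Bm_H-Y|^2\le k$. By eqs. (13) and (17), the nonnegative quantity

$$E[\mathrm{err}(V,Y)|V]+\mathrm{KL}(\mathrm{law}(Y|V)\,\|\,\lambda_V)$$

has mean at most $\delta b/2$ for a suitable $C$. It is therefore at most $b/2$ outside a set of probability $\delta$.

For such $V$, the set $U=\{y:\mathrm{err}(V,y)\le b\}$ contains $Y$ with conditional probability at least $\frac12$. Data processing gives $b/2\ge\frac12\ln(1/\lambda_V(U))-\ln2$, which is the claim. ∎

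The number of trials needed thus depends on $K$, $D$, and $\delta$, but not on the number of units.

## 5. Discussion

The worst-case error of mean field theory in sigmoid belief networks is governed by the squared weights leaving the hidden units and by the misfit of the data. The misfit enters only logarithmically, and the number of units does not enter at all. In this respect belief networks differ from Boltzmann machines, which can be critical without any evidence.

Some limitations should be noted. The error never exceeds $\ln2$ per hidden unit, as one sees by placing $Q_\mu$ on the most probable hidden state. Bounds in terms of $K$ are therefore informative only when the average of the $c_j$ is not too large. We have not tried to minimize the constants $C_a$, so Theorem 2, unlike Theorem 1, is not meant for numerical use. We have also not shown that a single run of the mean field iteration attains these bounds outside the conditions of Theorem 4.

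Two questions remain open. One is the best constant in Theorem 1, which lies between $1/32$ and $1/16$. The other is the limit in eq. (19) when $K$ is exactly a multiple of $8$.

## Appendix A. Quadratic Forms

Here we prove the last inequality in eq. (12). Under $Q_m$, the entries of $\chi$ are independent and centered, and each ranges over an interval of length one. For a symmetric matrix with $0\preceq Z\prec4I$, a Gaussian integral and Hoeffding's lemma give

$$\big\langle e^{\chi^{\mathsf T}Z\chi/2}\big\rangle=E_g\big\langle e^{g\cdot Z^{1/2}\chi}\big\rangle\le E_ge^{g^{\mathsf T}Zg/8}=\det(I-Z/4)^{-1/2}. \tag{22}$$

We also use the decoupling inequality (Vershynin, 2018, Theorem 6.1.1). It states that if $Z$ has zero diagonal, $F$ is convex, and $\chi'$ is an independent copy of $\chi$, then $\langle F(\chi^{\mathsf T}Z\chi)\rangle\le\langle F(4\chi^{\mathsf T}Z\chi')\rangle$. If such a $Z$ is symmetric with spectral norm at most $\frac12$, then Hoeffding's lemma and eq. (22) give

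$$\big\langle e^{\chi^{\mathsf T}Z\chi}\big\rangle\le\big\langle e^{2|Z\chi'|^2}\big\rangle\le\det(I-Z^2)^{-1/2}\le e^{\|Z\|_F^2}. \tag{23}$$

Put $r=(4+a)/2a$, $r'=r/(r-1)$, and $\epsilon=1/(2r')$. Let $A_0$ and $A_1$ be the spectral parts of $A$ with eigenvalues in $[-\epsilon,\epsilon]$ and $(\epsilon,a]$, respectively. Then $A-B^{\mathsf T}B\preceq A_0+A_1$, and $A_1$ has rank at most $2K/\epsilon^2$.

Because $A$ has zero diagonal, $\sum_j|(A_0)_{jj}|$ is at most the nuclear norm of $A-A_0$, which is at most $2K/\epsilon$. The off-diagonal part $A_0^\circ$ of $A_0$ has spectral norm at most $2\epsilon$, and $\|A_0^\circ\|_F^2\le2K$.

Bound the diagonal terms using $\chi_j^2\le1$, and apply Hölder's inequality with exponents $r$ and $r'$. Using eq. (22) with $Z=rA_1$ and eq. (23) with $Z=r'A_0^\circ/2$, we find

$$\ln\big\langle e^{\frac12\chi^{\mathsf T}(A-B^{\mathsf T}B)\chi}\big\rangle\le\frac K\epsilon+\frac K{r\epsilon^2}\ln\frac8{4-a}+\frac{r'K}2 .$$

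The right side defines $C_a'K$.

## Appendix B. Worst-Case Networks

We construct two families of networks and then prove Theorem 3. In both, we bound the middle expression in eq. (4). The lower bounds therefore hold even if the averages over $Q_\mu$ are computed exactly.

**A two-layer network.** Take $n$ independent hidden units with zero biases, and put $X=n^{-1/2}\sum_j(2H_j-1)$. Take $n^3$ visible units, each with input $z=\frac12\sqrt{K/n^3}\,X$. The squared weights sum to $K$.

Each visible unit contributes $(V_i-\frac12)z-\ln(2\cosh(z/2))$ to the log-likelihood. Hence, uniformly as $n\to\infty$,

$$\ln P(V|H)+n^3\ln2=\theta X-\frac K{32}X^2+o(1),\qquad\theta=\frac12\sqrt{K/n^3}\,\sum_i\big(V_i-\tfrac12\big).$$

Given $H$, the variable $\theta$ has variance at most $K/16$ and mean of magnitude at most $K|X|/16$. It is thus bounded in probability. Put $\kappa=1+K/16$. By the central limit theorem, uniformly for bounded $\theta$,

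$$\ln P(V)+n^3\ln2=\frac{\theta^2}{2\kappa}-\frac12\ln\kappa+o(1).$$

For a factorized distribution, put $y=\langle X\rangle$ and $v=\sum_{j\text{ hidden}}(2\mu_j-1)^2$, so that $v\ge y^2$. The variance of $X$ is $1-v/n$, and the divergence from the prior is at least $v/2$. Therefore

$$\langle f\rangle+\eta+n^3\ln2\le\theta y-\frac K{32}\Big(y^2+1-\frac vn\Big)-\frac v2+o(1)\le\frac{\theta^2}{2\kappa}-\frac K{32}+o(1).$$

Since $\Gamma\ge0$ everywhere, we obtain $E\Gamma\ge K/32-\frac12\ln\kappa-o(1)$. Together with Theorem 1, this proves part (i).

**A critical network.** We next show that, as $\ell\to\infty$, there are networks and patterns of evidence with

$$K\le8+o(1),\qquad-\ln P(V)\le\ell,\qquad\Gamma(V)\ge\tfrac12\ln\ell-O(\ln\ln\ell). \tag{24}$$

The plan is to find a weighted sum of binary units whose cumulant generating function is almost exactly quadratic over a long interval.

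Let $n$ be large, $R=\lceil2\ln n\rceil$, and $T=R^2$. Define

$$w(c)=\frac{2T}\pi\cdot\frac{\sin(\pi/T)}{\cosh(c/T)+\cos(\pi/T)} .$$

The Fourier transforms of $w$ and $\sigma'$ are $4T^2\sinh(\pi\omega)/\sinh(\pi T\omega)$ and $\pi\omega/\sinh(\pi\omega)$. Multiplying them shows that

$$4\sigma'(y/T)=\int w(c)\,\sigma'(y-c)\,dc .$$

The maximum of $w$ is $w_0=w(0)=\frac{2T}\pi\tan\frac\pi{2T}$, which lies in $[1,2]$. Let $v=w_0-w$ on $[-R,R]$, and $v=0$ elsewhere. Its integral is $O(R^3/T^2)=o(1)$.

Let $o_1,o_2,\ldots$ be the points at which the cumulative integral of $v$ reaches $1/n,2/n,\ldots$. There are $o(n)$ of them. Put

$$F(y)=4\sigma'(y/T)+\frac1n\sum_j\sigma'(y-o_j).$$

Since $\sigma'$ has total variation $\frac12$, integration by parts shows that $F$ is within $1/(2n)$ of the convolution of $w+v$ with $\sigma'$. Now $w+v\le w_0$, with equality on $[-R,R]$, and $\sigma'$ is a probability density bounded by $e^{-|y|}$. For large $n$, it follows that

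$$F(y)\le w_0+\frac1n\ \text{ for all }y,\qquad F(y)\ge w_0-\frac1n\ \text{ for }|y|\le1. \tag{25}$$

Set $\gamma=(w_0+1/n)^{-1/2}$. We introduce two kinds of hidden units, each with a gain $\alpha_j$ and a field $\theta_j$:

- $4T^2n$ units have $\alpha_j=\gamma/(T\sqrt n)$ and $\theta_j=0$.
- For each point $o_j$, one unit has $\alpha_j=\gamma/\sqrt n$ and $\theta_j=-o_j$.

There are $N_H=O(nR^4)$ units in all, and $\sum_j\alpha_j^2\le4+o(1)$.

Let $Q_0$ be the factorized distribution with means $\sigma(\theta_j)$. Put $X=\sum_j\alpha_j(H_j-\sigma(\theta_j))$ and $\Psi(t)=\ln E_{Q_0}e^{tX}$. Then $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=\gamma^2F(\gamma t/\sqrt n)$. By eq. (25), $\Psi(t)\le t^2/2$ for all $t$, and $\Psi(t)\ge t^2/2-1$ for $|t|\le\sqrt n$. The second fact gives

$$E_{Q_0}e^{X^2/2}=\frac1{\sqrt{2\pi}}\int e^{\Psi(t)-t^2/2}\,dt\ge\frac{\sqrt n}4. \tag{26}$$

The first fact, with the Gibbs variational principle at $t=\langle X\rangle$, gives $\frac12\langle X\rangle^2\le\mathrm{KL}(Q_\mu\|Q_0)$. Every factorized distribution therefore satisfies

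$$\tfrac12\langle X^2\rangle-\mathrm{KL}(Q_\mu\|Q_0)\le\tfrac18\sum_j\alpha_j^2\le1. \tag{27}$$

It remains to realize this model as a posterior distribution. Expanding the square,

$$\ln Q_0(H)+\tfrac12X^2=\sum_{i>j}\alpha_i\alpha_jH_iH_j+\sum_jb_jH_j+\text{const}.$$

Here $b_j=O(R^2)$, because $\alpha_j\sum_i\alpha_i\le\sqrt{5N_H/n}=O(R^2)$.

Give the hidden units weights $J_{ij}=\alpha_i\alpha_j$ for $i>j$, and biases $h_i=-\sum_jJ_{ij}-\ln N_H$. Add $N_V=N_HR^5$ visible units. Each has bias $-\ln N_V-1$ and receives weight $(b_j-h_j)/N_V$ from hidden unit $j$. Since $b_j-h_j=O(R^2)$,

$$K\le\frac12\Big(\sum_j\alpha_j^2\Big)^2+O(1/R)\le8+o(1).$$

For large $n$, every visible input lies in $[-\ln N_V-2,\,-\ln N_V]$, and every hidden input is at most $-\ln N_H$. Since $s(z)\le e^z$, this gives $0\le\sum_is(z_i)\le2$. Instantiating all visible units to one, we have

$$\ln P(H,V)=\ln Q_0(H)+\tfrac12X^2+\text{const}-\sum_is(z_i).$$

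Eqs. (4), (26), and (27) now imply $\Gamma(V)\ge\frac12\ln n-\ln4-3$. The lower bound on the visible inputs gives $-\ln P(V)\le N_V(\ln N_V+3)=O(nR^{10})$. Choosing $n=\lfloor\ell/(\ln\ell)^{11}\rfloor$ establishes eq. (24).

**Proof of parts (ii)–(iv).** The quantities $K$, $-\ln P(V)$, and $\Gamma(V)$ are additive over disconnected networks. For the lower bounds, we take $p$ to be concentrated on the evidence just constructed.

The upper bound in (ii) is Theorem 2. If $D/K$ exceeds a sufficiently large absolute constant, the lower bound follows from $\lfloor K/9\rfloor$ copies of the critical network with $\ell=D/K$. Otherwise it follows from (i), whose left side is at least a positive constant times $K$ for $K\ge9$.

For (iii), choose $a<4$ with $2K/a^2<\lfloor K/8\rfloor+1$. Then $k\le\lfloor K/8\rfloor$ in eq. (10), which gives the upper bound in eq. (19) and boundedness for $K<8$. If $K>8$ is not a multiple of $8$, take $\lfloor K/8\rfloor$ copies of the critical network with $\ell=D/\lfloor K/8\rfloor$. For large $D$, their total squared weight is at most $K$, and eq. (24) gives the matching lower bound.

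Finally, suppose that eq. (18) held for some $a>4$. Applied to one critical network, it would give $\Gamma(V)\le(8/a^2+o(1))\ln\ell$. This contradicts eq. (24) and proves (iv). ∎
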